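\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\bar{\mathcal{R}}_T}
\newcommand{\R}{\mathcal{R}_T}
\newcommand{\M}{\mathcal{M}_T}
\newcommand{\tO}{\tilde{O}}

\begin{document}

\title{Optimal Rates for the Risk-Averse Stochastic Convex Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic convex bandits in which losses are judged by their Conditional Value at Risk ($CVaR$) at level $\alpha$, and we give two algorithms. The first has average pseudo-regret $\tO(d^{3/2}/\sqrt{\alpha T})$. It comes from a two-way reduction showing that, on any action set, $T$ risk-averse rounds are worth about $\alpha T$ risk-neutral ones. The second controls the $CVaR$ of the realized sequence of losses. The leading term of its regret is $\tO(d\,\alpha^{-4/9}T^{-1/3})$ for convex losses, and $\tO(d^{6/5}\alpha^{-3/5}\beta^{-1/5}T^{-2/5})$ for Lipschitz, $\beta$-strongly convex losses. We prove that these exponents of $T$, $\alpha$ and $\beta$ are optimal.
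\end{abstract}

\section{Introduction}

This paper concerns the risk-averse convex bandit problem of Cardoso and Xu \cite{CX}. For $T$ rounds a player picks a point of a convex set in $\mathbb{R}^d$ and sees the value of a random convex function at that point. Outcomes are judged by $CVaR_\alpha$, the mean of the worst $\alpha$ fraction of losses.

There are two ways to keep score, and a dose-finding trial illustrates both. One may ask that the dose given to each patient have, on average, nearly the lowest possible risk. This is measured by the pseudo-regret $\PR$. One may instead ask that the worst $\alpha T$ outcomes of the whole trial be nearly as good as under the best fixed dose. This is measured by the $CVaR$-regret $\R$. The second demand is stricter, because alternating between two equally risky doses can be riskier than giving either one.

The main results of \cite[Theorems 6 and 7]{CX} are
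\[
\PR\le \tO\Big(\frac{d^{16}}{\alpha^2\sqrt T}\Big),\qquad
\R\le \tO\Big(\frac{d^{8}}{\alpha^{3}\beta^{1/2}T^{1/4}}\Big),
\]
where the second bound requires $\beta$-strongly convex, $1$-Lipschitz losses. Inserting the later risk-neutral algorithm of \cite{FHLM} into the arguments of \cite{CX} gives $\tO(d^{3/2}\alpha^{-1}T^{-1/2})$ and $\tO(d^{3/4}\alpha^{-3/2}\beta^{-1/2}T^{-1/4})$. We know of nothing better on general action sets, and of no vanishing bound on $\R$ without strong convexity.

We make three contributions. First, we obtain $\PR\le\tO(d^{3/2}/\sqrt{\alpha T})$, and show that improving this is equivalent to improving the risk-neutral bound. Second, we bound $\R$ without strong convexity, at rate $\alpha^{-4/9}T^{-1/3}$, and we improve the strongly convex rate to $\alpha^{-3/5}\beta^{-1/5}T^{-2/5}$. Third, we prove lower bounds that match both rates for large $T$. In particular, no algorithm has $CVaR$-regret of order $T^{-1/2}$, even in dimension one. We do not determine the optimal powers of $d$, which are unknown even for $\alpha=1$.

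\section{Related Work}

For the risk-neutral problem, the first $\mathrm{poly}(d)/\sqrt T$ bound appeared in \cite{AFHKR}. On general convex bodies the best known exponent of $d$ is $3/2$ \cite{FHLM,BJLR}, and \cite{RH} proves a lower bound with exponent $4/3$ on the ball. The authors of \cite{ND} report that exponents $17/12$ and about $1.408$ have been announced for the ball. We do not rely on these. Our two algorithms keep the action set unchanged, so they inherit any better bound for a particular set.

In \cite{WKS} the authors show that the minimax pseudo-regret with $A$ arms is of order $\sqrt{A/(\alpha T)}$. Our first result is the counterpart for convex action sets. Work following \cite{CX} has treated games \cite{WSZ} and changing environments \cite{WWJ} with descent methods, whose bandit rates are slower than $T^{-1/2}$. In \cite{LCDS} the authors optimize the $CVaR$ of a minibatch using gradients. That objective has bias of order $(\alpha m)^{-1/2}$ for batch size $m$. The one we use has bias exponentially small in $\alpha m$.

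The risk of a whole sequence of rewards has mostly been studied with finitely many arms. For the mean-variance, \cite{SLM} obtains the rate $T^{-1/3}$ by exploring and then committing, and \cite{VZ} shows that this rate is optimal. In \cite{CMZ} the authors analyze such criteria through the mixture of the distributions played, a device we adopt. The one-directional sweep in Algorithm 2, and the hidden turning point in its lower bound, adapt ideas from bandits with monotone action sequences \cite{Chen,JLR}. In our problem monotonicity is not imposed. It is useful because the $CVaR$ charges different prices for errors in the two directions.

\section{Preliminaries}

\subsection{Notation}
We write $[a]_+=\max\{a,0\}$ and use $\|\cdot\|$ for the Euclidean norm. The letter $\kappa$ stands for positive universal constants. The symbols $\tO$ and $\tilde\Omega$ suppress constants and powers of $\ln(dT/\alpha)$.

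\subsection{Conditional Value at Risk}
For a random variable $Y\in[0,1]$ and $\alpha\in(0,1]$, the formula of Rockafellar and Uryasev \cite{RU} reads
\[
C_\alpha[Y]:=CVaR_\alpha[Y]=\min_{z\in[0,1]}\Big\{z+\frac1\alpha\E[Y-z]_+\Big\}.
\]
We call $z$ the \emph{threshold}. The functional $C_\alpha$ is monotone and convex, and it commutes with adding constants. Applied to a finite sequence, it refers to the empirical distribution.

\subsection{Risk-Neutral Convex Bandits}
Suppose a player queries $x_1,\dots,x_n$ and observes values with conditional means $g(x_1),\dots,g(x_n)$. Its \emph{total regret} is $\sum_s(g(x_s)-\min g)$. We use two known results.

\begin{lemma}[{\cite[Theorem 2]{FHLM}}]\label{lem:base}
For every convex body in $\mathbb{R}^d$, every $n$ and every $\delta\in(0,1)$, there is an algorithm with the following guarantee. If $g$ is convex and the observations lie in $[0,1]$, then with probability at least $1-\delta$ the total regret is at most $d^{3/2}\sqrt n\,\mathrm{polylog}(n,d,1/\delta)$.
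\end{lemma}

Given sampling and membership oracles, this algorithm runs in polynomial time on symmetric bodies, and on all bodies if $d^{3/2}$ is relaxed to $d^{7/4}$.

\begin{lemma}[{\cite[Theorem 1.2]{RH}}]\label{lem:RH}
Let $d\ge\kappa$ and $n\ge\kappa d^{10/3}$. For $1$-Lipschitz convex functions on the unit ball, observed with independent standard Gaussian noise, the minimax expected total regret is $\Omega(d^{4/3}\sqrt n)$.
\end{lemma}

\section{Problem Setup}

Let $X\subset\mathbb{R}^d$ be a convex body. An \emph{instance} consists of a distribution for $\xi$ and a loss $f(x,\xi)\in[0,1]$ that is convex and continuous in $x$. In round $t$ the player selects $x_t\in X$ and sees only $f(x_t,\xi_t)$, where the $\xi_t$ are independent copies of $\xi$. Put
\[
L(x,z)=z+\frac1\alpha\E[f(x,\xi)-z]_+,\qquad h(x)=C_\alpha[f(x,\xi)],\qquad h^*=\min_X h .
\]
The function $h$ is convex, and it is $\beta$-strongly convex if every $f(\cdot,\xi)$ is. The two criteria of \cite{CX} are
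\[
\PR=\frac1T\sum_{t=1}^T h(x_t)-h^*,\qquad
\R=C_\alpha\big[\{f(x_t,\xi_t)\}_{t=1}^T\big]-\min_{x\in X}C_\alpha\big[\{f(x,\xi_t)\}_{t=1}^T\big].
\]
Lemma \ref{lem:conc} in the appendix shows that $\R$ is close to
\[
\M=\min_{z\in[0,1]}\frac1T\sum_{t=1}^T L(x_t,z)-h^*\ \ge\ \PR\ \ge\ 0 .
\]
The two criteria therefore differ in that all rounds must share one threshold in $\M$.

We state our bounds in terms of the difficulty of the risk-neutral problem. Fix $S\ge1$ such that, for every $n\le T^4$, some \emph{base algorithm} has expected total regret at most $\sqrt{Sn}$ for $g=\E f(\cdot,\xi)$, on every instance on $X$. By Lemma \ref{lem:base} one can always take
\[
S=\tO(d^3).
\]
Both regrets are at most $1$. In the upper bounds we may thus assume that $T\ge S/\alpha$ and that $T$ exceeds a universal constant.

\section{A Bounded Surrogate for the $CVaR$}\label{sec:sur}

The one-sample estimate of $L(x,z)$ has range $1/\alpha$, and a risk-neutral algorithm pays for that range in full. Averaging over a batch reduces the noise, but $L$ itself can still be as large as $1/\alpha$. Clipping would destroy convexity. We instead keep only the largest terms of the batch. Let
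\[
\ell=\lceil36\ln T\rceil,\qquad m=\lceil \ell/\alpha\rceil,\qquad k=\lfloor2\alpha m\rfloor .
\]
After playing $x$ for $m$ rounds, with samples $\xi_1,\dots,\xi_m$, we can compute
\[
\Lambda(x,z)=z+\frac1{\alpha m}\ \max_{I\subseteq\{1,\dots,m\},\ |I|\le k}\ \sum_{i\in I}\big(f(x,\xi_i)-z\big).
\]
The empty set is allowed. Write $\Phi(x,z)=\E\Lambda(x,z)$.

\begin{theorem}\label{thm:sur}
On $X\times[0,1]$ the function $\Lambda$ is jointly convex, takes values in $[0,2]$, and is $1$-Lipschitz in $z$. Moreover $\Phi\le L$, and for every $(x,z)$ there is $z'\in[z,1]$ with
\begin{equation}\label{eq:key}
L(x,z')+\tfrac12(z'-z)\le\Phi(x,z)+\tfrac1T .
\end{equation}
\end{theorem}

Hence $V(z):=\min_x\Phi(x,z)$ is convex and $1$-Lipschitz on $[0,1]$, and its minimum $V^*$ satisfies $h^*-1/T\le V^*\le h^*$. For fixed $z$, the loss $\Lambda(\cdot,z)/2$ is a risk-neutral instance on $X$. Running the base algorithm on it lets us evaluate $V$.

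\begin{lemma}\label{lem:probe}
There are $N=\tO(S/\alpha)$ and a procedure $\textsc{probe}(z,\gamma)$, defined for $z\in[0,1]$ and $\gamma\in[1/T,1]$, that plays at most $N/\gamma^2$ rounds and returns a point $\hat x$ and a value $v$. With probability at least $1-T^{-3}$,
\[
|v-V(z)|\le\gamma,\qquad \Phi(\hat x,z)\le V(z)+\gamma,\qquad \sum_t\big(\Phi(x_t,z)-V(z)\big)\le N/\gamma,
\]
where the sum is over the rounds it plays.
\end{lemma}

All proofs are in the appendix.

\section{Algorithm 1}

Our first algorithm shrinks an interval of thresholds until $V$ is nearly constant on it. As in \cite{AFHKR}, accurate measurements are made only at points already known to be good. Each epoch halves our bound on the oscillation (maximum minus minimum) of $V$ over the interval. Every algorithm in this paper is cut off after $T$ rounds.

\begin{algorithm}[htb]
\caption{}
\begin{algorithmic}
\STATE \textbf{Input:} accuracy $\Delta>0$. Set $[a,b]=[0,1]$.
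\FOR{epoch $\tau=1,\dots,\lceil\log_2(1/\Delta)\rceil$}
\STATE Use accuracy $\gamma=2^{-\tau-3}$ in every probe of this epoch.
\STATE Probe $17$ equally spaced points of $[a,b]$, including the endpoints.
\STATE Let $v$ be the smallest value returned, and $c$ a point that returned it.
\FOR{each of the two endpoints of $[a,b]$}
\STATE Set $p=c$ and let $q$ be the endpoint.
\STATE Repeat $\lceil2\log_2T\rceil$ times: probe $(p+q)/2$; move $q$ there if the value exceeds $v+2\gamma$, and otherwise move $p$ there.
\STATE Replace the endpoint by $p$.
\ENDFOR
\ENDFOR
\STATE Call $\textsc{probe}(a,\Delta)$ and play the returned point from then on.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pseudo}
With $\Delta=\sqrt{S/(\alpha T)}$, Algorithm 1 satisfies $\PR\le\tO(\sqrt{S/(\alpha T)})$ with probability at least $1-1/T$. In particular, on every convex body it achieves
\[
\PR\le\tO\Big(\frac{d^{3/2}}{\sqrt{\alpha T}}\Big).
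\]
\end{theorem}

\section{Algorithm 2}

To control $\M$ we must judge every round at one final threshold. The slope of $L(x,\cdot)$ lies between $1-1/\alpha$ and $1$. So a round spent exploring below the final threshold costs about $1$, while a round spent above it can cost $1/\alpha$. This suggests exploring freely only at a coarse accuracy $\Delta$, and reaching the fine accuracy $\epsilon$ from below.

The coarse phase costs about $N/(\alpha\Delta^2)$. By convexity it certifies a step size with which $V$ rises by at most $\epsilon$ per step. The algorithm can then stay where it first notices a rise, and never has to step back. The sweep takes about $\Delta/\epsilon$ steps of cost $N/\epsilon^2$ each. The two costs balance at $\Delta=\alpha^{-1/3}\epsilon$.

\begin{algorithm}[htb]
\caption{}
\begin{algorithmic}
\STATE \textbf{Input:} accuracy $\epsilon$. Set $\lambda=\alpha^{1/3}$, $\Delta=\epsilon/\lambda$, $J=\lceil\lambda^{-1}\ln T\rceil$.
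\STATE Run the epochs of Algorithm 1 with accuracy $\Delta$ (none if $\Delta\ge1$) to obtain $[a,b]$.
\STATE Define $z_0=a$ and $z_{j+1}=z_j+\lambda(b-z_j)$.
\FOR{$j=0,\dots,J$}
\STATE Let $(\hat x,v_j)=\textsc{probe}(z_j,\epsilon)$.
\STATE Leave the loop if $j\ge1$ and $v_j>\min_{i<j}v_i+2\epsilon$.
\ENDFOR
\STATE Play the most recent $\hat x$ from then on.
\end{algorithmic}
\end{algorithm}

In the next two theorems we take $S\ge d$. If $\epsilon\ge1$, any play meets the bound.

\begin{theorem}\label{thm:convex}
With probability at least $1-2/T$, Algorithm 2 satisfies $\R\le\tO(\epsilon)$ when run with
\[
\epsilon=\frac{S^{1/3}}{\alpha^{4/9}T^{1/3}}+\frac{S^{1/2}}{\alpha^{4/3}T^{1/2}} .
\]
In particular, it achieves $\R\le\tO\big(d\,\alpha^{-4/9}T^{-1/3}+d^{3/2}\alpha^{-4/3}T^{-1/2}\big)$.
\end{theorem}

\begin{theorem}\label{thm:strong}
Suppose every $f(\cdot,\xi)$ is $G$-Lipschitz and $\beta$-strongly convex. With probability at least $1-2/T$, Algorithm 2 satisfies $\R\le\tO(\epsilon)$ when run with
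\[
\epsilon=\frac{(SG)^{2/5}}{\alpha^{3/5}\beta^{1/5}T^{2/5}}+\frac{S^{1/2}}{\alpha^{4/3}T^{1/2}} .
\]
In particular, for $G=1$ it achieves $\R\le\tO\big(d^{6/5}\alpha^{-3/5}\beta^{-1/5}T^{-2/5}+d^{3/2}\alpha^{-4/3}T^{-1/2}\big)$.
\end{theorem}

\section{Lower Bounds}

Let $r_\alpha(T)$ be the minimax value of $\E\PR$ over instances on $X$.

\begin{theorem}\label{thm:lowpseudo}
For every $X$ and every $T\ge2/\alpha$,
\[
r_\alpha(T)\ge\tfrac14\big(r_1(\lfloor\alpha T/2\rfloor)-e^{-\alpha T/8}\big).
\]
On the unit ball, $r_\alpha(T)\ge\tilde\Omega(d^{4/3}/\sqrt{\alpha T})$ whenever $d\ge\kappa$ and $\alpha T\ge\kappa d^{10/3}$.
\end{theorem}

This is the converse of Theorem \ref{thm:pseudo}. Up to logarithms, the rate $\sqrt{S/(\alpha T)}$ is attainable on $X$ at all horizons if and only if the risk-neutral rate $\sqrt{S/n}$ is.

\begin{theorem}\label{thm:low}
There is a universal $c>0$ with the following property. Let $X=[0,1]$, $\alpha\in(0,1/2]$ and $\beta\in[0,1/2]$, and let $T$ be large enough in terms of $\alpha$ and $\beta$. For every algorithm there is an instance with $1$-Lipschitz, $\beta$-strongly convex losses on which
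\[
\R\ \ge\ \begin{cases}c\,\alpha^{-4/9}\,T^{-1/3}&\text{if }\beta=0,\\[2pt] c\,\alpha^{-3/5}\beta^{-1/5}\,T^{-2/5}&\text{if }\beta>0,\end{cases}
\]
both in expectation and with probability at least $1/5$.
\end{theorem}

Thus the leading terms of Theorems \ref{thm:convex} and \ref{thm:strong} are optimal in $T$, $\alpha$ and $\beta$, up to logarithms. We make no such claim for their $T^{-1/2}$ terms.

\section{Extension to More General Risk Measures}

The surrogate also handles mixtures $\rho=\sum_{i=1}^K\mu_iC_{\alpha_i}$, where $\mu$ is a probability vector. Define $\PR^\rho$ as $\PR$ with $\rho$ in place of $C_\alpha$, and let $\alpha=\min_i\alpha_i$. Here $\tO$ also hides powers of $\ln K$.

\begin{theorem}\label{thm:mix}
There is an algorithm with $\PR^\rho\le\tO\big((d+K)^{3/2}/\sqrt{\alpha T}\big)$ with probability at least $1-1/T$.
\end{theorem}

The Kusuoka representations used in \cite{CX} have $\alpha_i=i/K$. For them our bound is $\tO((d+K)^{3/2}\sqrt{K/T})$, compared with $\tO(K^2d^{16}/\sqrt T)$ in \cite[Theorem 10]{CX}.

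\appendix

\section{More Preliminaries}

\subsection{Concentration of the $CVaR$-Regret}

\begin{lemma}\label{lem:conc}
For any algorithm and any $T\ge2$, with probability at least $1-1/T$,
\[
|\R-\M|\le\kappa\sqrt{d\ln(dT)/(\alpha T)}.
\]
\end{lemma}

\begin{proof}
By John's theorem we may choose affine coordinates in which $X$ contains the unit ball and lies in the concentric ball of radius $d$. Let $\mathcal N\subset X$ be a $(1/T)$-net of size at most $(3dT)^d$. For each $x\in X$, some $y\in\mathcal N$ is within $1/T$ of $(1-1/T)x$. Then $y\in(1-1/T)x+X/T$, and convexity gives $f(y,\xi)\le f(x,\xi)+1/T$ for all $\xi$. So restricting $x$ to $\mathcal N$ changes the minimum of the true or the empirical $CVaR$ by at most $1/T$.

Put $\theta=\ln\big(2T(T+1)(|\mathcal N|+1)\big)$ and $s=\sqrt{\theta/(\alpha T)}$. We may assume $s\le1$. Fix a predictable sequence $(x_t)$ and $z\in[0,1]$. The variable $W_t=z+\alpha^{-1}[f(x_t,\xi_t)-z]_+$ lies in $[0,1/\alpha]$ and has conditional mean $L(x_t,z)$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
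\[
\E\big[e^{\pm s\alpha W_t}\mid\text{past}\big]\le\exp\big((\pm s+s^2)\alpha L(x_t,z)\big).
\]
By Markov's inequality, with probability at least $1-2e^{-\theta}$ the time averages satisfy
\[
|\bar W(z)-\bar L(z)|\le s\bar L(z)+s .
\]
Take a union bound over $z\in\{0,1/T,\dots,1\}$, for the player's sequence and for the constant sequences in $\mathcal N$. Both $\bar W$ and $\bar L$ have slope at most $1$, so rounding a minimizer up to the grid costs at most $1/T$. Also $\bar L(1)=1$. Therefore $|\min_z\bar W-\min_z\bar L|\le2s+1/T$ for each of these sequences, and the lemma follows.
\end{proof}

\subsection{The Surrogate}

\begin{proof}[Proof of Theorem \ref{thm:sur}]
The function $\Lambda$ is a maximum of jointly convex functions whose slopes in $z$ are $1-|I|/(\alpha m)\in[-1,1]$. It lies between $z$ and $z+2(1-z)$. Dropping the constraint $|I|\le k$ gives an unbiased estimate of $L$, so $\Phi\le L$. If $\alpha\ge1/2$ the constraint is void, and \eqref{eq:key} holds with $z'=z$.

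Otherwise let $Y=f(x,\xi)$ and $z'=\min\{u\ge z:P(Y>u)\le3\alpha/2\}$. Using auxiliary randomness to split an atom, choose an event $A$ with $\{Y>z'\}\subseteq A\subseteq\{Y\ge z'\}$ and $P(A)\le3\alpha/2$, with equality if $z'>z$. Then
\[
z+\frac1\alpha\E[(Y-z)\mathbf 1_A]=z+\frac1\alpha\E[Y-z']_++\frac32(z'-z)=L(x,z')+\frac12(z'-z).
\]
Let $I$ be the set of samples in the batch for which $A$ occurs. In the definition of $\Lambda$, use $I$ if $|I|\le k$ and the empty set otherwise. This shows that $\Phi(x,z)$ is at least the displayed quantity minus $\alpha^{-1}P(|I|>2\alpha m)$. The size of $I$ is binomial with mean at most $3\alpha m/2$. By the Chernoff bound the error is at most $\alpha^{-1}e^{-\alpha m/18}\le\alpha^{-1}T^{-2}\le1/T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:probe}]
One step of the base algorithm is a batch of $m$ rounds, with observation $\Lambda(x,z)/2$. Let $g=\Phi(\cdot,z)/2$ and $g^*=\min g$. The procedure has stages $i=1,2,\dots$, with $\gamma_i=2^{-i}$ and $n_i=\lceil64\max\{S,\ell\}/\gamma_i^2\rceil$. It starts from $v_0=0$.

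Stage $i$ makes $\ell$ independent runs of the base algorithm with horizon $n_i$. A run is aborted as soon as the running sum of $(\text{observation}-v_{i-1})$ exceeds $3\gamma_in_i$. Among the runs not aborted, take one with the smallest average observation. Call that average $v_i$ and its average action $\hat x$. If all runs are aborted, choose $v_i\in[0,1]$ and $\hat x$ arbitrarily. After the first stage with $\gamma_i\le\gamma/2$, return $\hat x$ and $v=2v_i$. All horizons used are at most $T^4$.

Assume inductively that $|v_{i-1}-g^*|\le2\gamma_i$, which holds for $i=1$. For the analysis, give each run its own stream of samples and let it finish. By the maximal Azuma--Hoeffding inequality, all its partial sums of noise are at most $\gamma_in_i/4$ in absolute value, except with probability $2e^{-8\ell}$. By Markov's inequality, its total regret is at most $2\sqrt{Sn_i}\le\gamma_in_i/4$ with probability at least $1/2$. So, except with probability $2\ell e^{-8\ell}+2^{-\ell}$, all runs have small noise and at least one has small regret.

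The running sums of that run are at most $(\frac14+\frac14+2)\gamma_in_i$, so it is not aborted. Hence $g^*-\gamma_i/4\le v_i\le g^*+\gamma_i/2$, which continues the induction. By convexity, $g(\hat x)\le v_i+\gamma_i/4\le g^*+\gamma_i$. Every run, up to the time it ends or is aborted, has total regret at most $3\gamma_in_i+1+(2+\frac14)\gamma_in_i\le6\gamma_in_i$.

Stage $i$ thus uses at most $m\ell n_i$ rounds and contributes at most $12m\ell\gamma_in_i$ to $\sum_t(\Phi(x_t,z)-V(z))$. The last stage has $\gamma_i>\gamma/4$. Summing the geometric series proves the bounds with $N=\kappa m\ell\max\{S,\ell\}$. There are at most $\log_2(4T)$ stages, so the failure probability is below $T^{-3}$.
\end{proof}

\section{Analysis of Algorithm 1}

In this section and the next we let all probes finish, past round $T$ if necessary. This only adds nonnegative terms to the sums we bound. Either algorithm makes at most $T$ probes. We work on the event, of probability at least $1-T^{-2}$, that all of them satisfy Lemma \ref{lem:probe}.

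For a round $t$ of a probe at threshold $z$, define $e_t=\Phi(x_t,z)-h^*+1/T$. Then
\begin{equation}\label{eq:e}
0\le h(x_t)-h^*\le e_t,\qquad L(x_t,z)-h^*\le 2e_t/\alpha .
\end{equation}
Both bounds follow from \eqref{eq:key} and $L(x_t,z')\ge h(x_t)\ge h^*$. The second also uses $L(x_t,z)\le L(x_t,z')+(z'-z)/\alpha$. Since $V^*\le h^*$, a probe of accuracy $\gamma$ satisfies
\begin{equation}\label{eq:sum}
\sum_te_t\le\frac N{\gamma^2}\Big(\gamma+V(z)-V^*+\frac1T\Big).
\end{equation}

\begin{lemma}\label{lem:epochs}
Let $\Delta\ge T^{-1/2}$. When the epochs end, $V$ has oscillation at most $\Delta$ on $[a,b]$, and $\min_{[a,b]}V\le V^*+1/T$. The epochs make $O(\ln^2T)$ probes. Each has accuracy $\gamma\ge\Delta/16$ and satisfies $\sum_te_t\le19N/\gamma$.
\end{lemma}

\begin{proof}
We show by induction that after $\tau$ epochs the oscillation is at most $2^{-\tau}$ and the minimum is at most $V^*+\tau T^{-2}$. For $\tau=0$ this holds because $V$ is $1$-Lipschitz.

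At the start of epoch $\tau$ the oscillation is at most $16\gamma$. Let $\underline V=\min_{[a,b]}V$. One of the $17$ points lies at most one eighth of the way from a minimizer to the farther endpoint. By convexity, $V\le\underline V+2\gamma$ there. So $v\le\underline V+3\gamma$ and $V(c)\le v+\gamma$.

Every position of $p$ has $V(p)\le v+3\gamma\le\underline V+6\gamma$. By convexity the new oscillation is at most $6\gamma\le2^{-\tau}$. Whenever $q$ moves, $V(q)>v+\gamma\ge V(c)$, so no point beyond $q$ is better than $c$. At the end $|p-q|\le T^{-2}$, so the minimum rises by at most $T^{-2}$. This completes the induction.

The number of probes and their accuracies can be read off the algorithm. The last claim follows from \eqref{eq:sum}, since $V(z)-V^*\le16\gamma+1/T$ and $1/T\le\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pseudo}]
By \eqref{eq:e}, \eqref{eq:sum} and Lemma \ref{lem:epochs}, all probes together contribute $\tO(N/\Delta)$ to $T\PR$. The final point satisfies $h(\hat x)\le\Phi(\hat x,a)+1/T\le h^*+2\Delta+2/T$. Hence $\PR\le\tO(N/(\Delta T)+\Delta)$, and the choice of $\Delta$ gives the result.
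\end{proof}

\section{Analysis of Algorithm 2}

Here $T^{-1/2}\le\epsilon<1$. We first show that the sweep ends at a good threshold.

\begin{lemma}\label{lem:sweep}
Let $\hat x$ be the final point of Algorithm 2. There is $\bar z\in[0,1]$, at least as large as every threshold probed in the sweep, with $L(\hat x,\bar z)\le h^*+9\epsilon$.
\end{lemma}

\begin{proof}
For $z\in[z_j,z_{j+1}]$ we can write $z_{j+1}=(1-s)z+sb$ with $0\le s\le\lambda$. Convexity and Lemma \ref{lem:epochs} give
\begin{equation}\label{eq:step}
V(z_{j+1})\le V(z)+\lambda\Delta=V(z)+\epsilon .
\end{equation}
Also $b-z_J\le1/T$. Applying one of these two facts to a minimizer of $V$ on $[a,b]$ yields $\min_{j\le J}V(z_j)\le V^*+2\epsilon$.

If the exit test is not triggered at index $j$, then $V(z_j)\le\min_{i\le j}V(z_i)+4\epsilon$. So if it is never triggered, $V(z_J)\le V^*+6\epsilon$. If it is triggered at $j$, then $V(z_j)>V(z_i)$ for some $i<j$. By convexity the minimum over $z_0,\dots,z_J$ is then attained before index $j$. Thus $V(z_{j-1})\le V^*+6\epsilon$, and \eqref{eq:step} gives $V(z_j)\le V^*+7\epsilon$.

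In both cases the last threshold $z_j$ has $\Phi(\hat x,z_j)\le h^*+8\epsilon$. Take for $\bar z$ the point $z'$ that Theorem \ref{thm:sur} assigns to $(\hat x,z_j)$.
\end{proof}

We treat the two theorems together. Let $\omega(u)=1$ for Theorem \ref{thm:convex}, and $\omega(u)=2G\sqrt{u/\beta}$ for Theorem \ref{thm:strong}.

\begin{lemma}\label{lem:M}
Algorithm 2 satisfies
\[
\M\le9\epsilon+\tO\Big(\frac{S\,\omega(\Delta)}{\alpha^{4/3}\epsilon^2T}+\frac{S}{\alpha^{8/3}\epsilon T}\Big).
\]
\end{lemma}

\begin{proof}
We evaluate $\M$ at the threshold $\bar z$ of Lemma \ref{lem:sweep}. We charge $9\epsilon$ to each of the $T$ rounds, which covers those that follow the sweep. It remains to bound the excess from the probes.

Let $D_t=\sup_\xi|f(x_t,\xi)-f(\hat x,\xi)|$. We claim that $D_t\le\omega(e_t+9\epsilon)$. This is clear for $\omega=1$. In the strongly convex case, the minimizer $x^*$ of $h$ satisfies $\|x-x^*\|^2\le2(h(x)-h^*)/\beta$ for all $x$. So $\|x_t-\hat x\|\le2\sqrt{(e_t+9\epsilon)/\beta}$, as claimed. By the Cauchy--Schwarz inequality, a probe with at most $n$ rounds and $\sum_te_t\le nu$ therefore has
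\begin{equation}\label{eq:D}
\sum_tD_t\le n\,\omega(u+9\epsilon).
\end{equation}

\emph{Rounds in the epochs.} Here we use $L(x_t,\bar z)\le L(\hat x,\bar z)+D_t/\alpha$. By Lemma \ref{lem:epochs}, inequality \eqref{eq:D} applies with $n=N/\gamma^2$ and $u=19\gamma$, where $\gamma\ge\Delta/16\ge\epsilon/16$. Since $\omega(\gamma)/\gamma^2$ is decreasing, the total excess is
\[
\tO\Big(\frac{N\omega(\Delta)}{\alpha\Delta^2}\Big)=\tO\Big(\frac{N\omega(\Delta)}{\alpha^{1/3}\epsilon^2}\Big).
\]

\emph{Rounds in the sweep.} The current threshold $z$ satisfies $z\le\bar z\le\bar z+D_t$. Since $f(x_t,\xi)-D_t\le f(\hat x,\xi)$, we have $L(x_t,\bar z+D_t)\le L(\hat x,\bar z)+D_t$. Convexity of $L(x_t,\cdot)$ on $\mathbb{R}$ and \eqref{eq:e} give
\[
L(x_t,\bar z)-h^*\le\max\{2e_t/\alpha,\ 9\epsilon+D_t\}.
\]
This time $D_t$ is not divided by $\alpha$. By \eqref{eq:sum}, each probe has $\sum_te_t\le nu$ with $n=N/\epsilon^2$ and $u=4\Delta$. There are at most $J+1=\tO(\alpha^{-1/3})$ probes, so by \eqref{eq:D} the total excess is
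\[
\tO\Big(\frac N{\alpha^{1/3}\epsilon^2}\Big(\omega(\Delta)+\frac\Delta\alpha\Big)\Big).
\]
Substitute $N=\tO(S/\alpha)$ and $\Delta=\alpha^{-1/3}\epsilon$, and divide by $T$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:convex} and \ref{thm:strong}]
In both theorems $\epsilon^2\ge S/(\alpha^{8/3}T)$. So the last term of Lemma \ref{lem:M} and the error in Lemma \ref{lem:conc} are $\tO(\epsilon)$. For Theorem \ref{thm:convex} the remaining term is $\tO(\epsilon)$ because $\epsilon^3\ge S/(\alpha^{4/3}T)$. For Theorem \ref{thm:strong} it is $\tO\big(SG/(\alpha^{3/2}\beta^{1/2}\epsilon^{3/2}T)\big)$, which is $\tO(\epsilon)$ because $\epsilon^{5/2}\ge SG/(\alpha^{3/2}\beta^{1/2}T)$. A union bound finishes the proof.
\end{proof}

\section{Analysis of the Lower Bounds}

\subsection{Pseudo-Regret}

\begin{proof}[Proof of Theorem \ref{thm:lowpseudo}]
Given an instance $f$ with mean $g$, consider the loss $Bf(x,\xi)$, where $B$ is an independent Bernoulli$(\alpha)$ variable. This loss is positive with probability at most $\alpha$. Hence $z=0$ is an optimal threshold, and its $CVaR$ is $g(x)$.

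A risk-neutral player with $n=\lfloor\alpha T/2\rfloor$ queries can simulate any risk-averse algorithm on this loss. It draws the $B_t$ itself, queries $x_t$ when $B_t=1$, and stops after $n$ queries. As $B_t$ is independent of $x_t$, these queries have expected total regret at most $\alpha T\,\E\PR$. With probability at most $e^{-\alpha T/8}$ some queries are left over, and they cost at most $1$ each. Thus $nr_1(n)\le\alpha Tr_\alpha(T)+ne^{-\alpha T/8}$. The first claim follows because $n\ge\alpha T/4$.

For the second claim, let $g$ be as in Lemma \ref{lem:RH}, with horizon $n+1$, and put $H=2\sqrt{\ln(n+1)}$. Query the origin once, obtaining $y_0$, and map each later observation $y$ to $\frac12+(y-y_0)/(2+4H)$. If all noises were clipped to $[-H,H]$, then, given $y_0$, this would be an instance of our model. Clipping changes an observation with probability at most $2/(n+1)$, and each query has regret at most $2$. So the minimax total regret in Lemma \ref{lem:RH} is at most $(2+4H)nr_1(n)+6$. Hence $r_1(n)\ge\tilde\Omega(d^{4/3}/\sqrt n)$, and the first claim applies.
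\end{proof}

\subsection{$CVaR$-Regret}

We build instances whose risks decrease together until an unknown turning point. Let $J=\lceil\alpha^{-1/3}\rceil$. Take parameters $w,\sigma>0$ with
\begin{equation}\label{eq:par}
w\le\tfrac14,\qquad 4\beta w\le\sigma\le10^{-3},
\end{equation}
and set $s=w/J$ and $\epsilon=\sigma s$. Let $\theta_0=4w$, and $\theta_j=js$ for $1\le j\le J$. Define
\[
u_0(x)=\max\{-x,\ 2x-12w\},\qquad u_j(x)=\max\{u_0(x),\ x-2\theta_j\}\quad(1\le j\le J).
\]
On $[0,1]$ these functions are convex, $2$-Lipschitz and bounded by $2$ in absolute value. They satisfy $u_j(x)-u_j(\theta_j)\ge|x-\theta_j|$ for $0\le j\le J$, and
\begin{equation}\label{eq:diff}
0\le u_j(x)-u_0(x)\le\min\{2[x-\theta_j]_+,\ 8w\}\qquad(1\le j\le J).
\end{equation}
Let $\xi=(B,\zeta)$, with $B$ Bernoulli$(\alpha/2)$ and $\zeta$ independent and uniform on $[0,1]$. Put $p_j=96\sigma u_j$, so that $|p_j|\le1/4$. Instance $j$ has loss
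\[
f_j(x,\xi)=\begin{cases}\psi(x):=\frac x8+\frac\beta2x^2&\text{if }B=0,\\[3pt]
\frac12-\frac x8+\frac\beta2x^2+\frac14\big(\zeta+p_j(x)\zeta(1-\zeta)\big)&\text{if }B=1.\end{cases}
\]
These losses are $1$-Lipschitz and $\beta$-strongly convex. They lie in $[0,3/8]$ when $B=0$ and in $[3/8,1]$ when $B=1$.

\begin{lemma}\label{lem:force}
On instance $j\in\{0,\dots,J\}$, if $\M\le\epsilon$ then
\[
\sum_{t=1}^T[x_t-\theta_j-s]_+\le16\alpha\epsilon T,\qquad \sum_{t=1}^T[\theta_j-s-x_t]_+\le16\epsilon T .
\]
\end{lemma}

\begin{proof}
Every $L(x,\cdot)$ is increasing beyond $\psi(1)$, so only thresholds $z=\psi(y)$ with $y\in[0,1]$ matter. Direct computation gives
\[
L(x,\psi(y))=h(x)+\tfrac12[\psi(y)-\psi(x)]_++\big(\tfrac1\alpha-1\big)[\psi(x)-\psi(y)]_+ ,
\]
where $h(x)=\frac5{16}+\frac\beta2x^2+2\sigma u_j(x)$. Since $\beta\theta_j\le\sigma$, we have $h(x)-h(\theta_j)\ge\sigma|x-\theta_j|$. Using $\psi'\ge1/8$ and $\alpha\le1/2$,
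\[
L(x,\psi(y))-h^*\ \ge\ \sigma|x-\theta_j|+\frac{[y-x]_+}{16}+\frac{[x-y]_+}{16\alpha}\ \ge\ \sigma|y-\theta_j| .
\]
Average over $x=x_1,\dots,x_T$ at the $y$ that attains $\M$. The last expression gives $|y-\theta_j|\le s$. The middle one then gives both claims.
\end{proof}

\begin{lemma}\label{lem:kl}
For $j\ge1$, the Kullback--Leibler divergence of the law of $f_0(x,\xi)$ from that of $f_j(x,\xi)$ is at most
\[
\kappa\alpha\sigma^2\Big(s^2\,\mathbf 1\{\theta_j<x\le\theta_j+2s\}+w\,[x-\theta_j-s]_+\Big).
\]
\end{lemma}

\begin{proof}
For $|p|\le1/4$, the variable $\zeta+p\zeta(1-\zeta)$ has density $\pi_p(y)=((1+p)^2-4py)^{-1/2}$ on $[0,1]$. This density lies in $[4/5,4/3]$, and $|\partial_p\pi_p|=\pi_p^3\,|1+p-2y|\le3$. So $\mathrm{KL}(\pi_p\|\pi_{p'})\le\chi^2(\pi_p\|\pi_{p'})\le12(p-p')^2$. The two instances differ only when $B=1$, so the divergence is at most $\kappa\alpha\sigma^2(u_j(x)-u_0(x))^2$. Now apply \eqref{eq:diff}, noting that $x-\theta_j\le2(x-\theta_j-s)$ for $x>\theta_j+2s$.
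\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Let $w=1/4$ if $\beta=0$, and let $\sigma=4\beta w$ if $\beta>0$. Choose the remaining parameter so that
\begin{equation}\label{eq:eps}
\alpha^{4/3}\epsilon^3T/w=c_0,
\end{equation}
where $c_0$ is a small universal constant. If $\beta=0$, then $\epsilon$ is of order $\alpha^{-4/9}T^{-1/3}$. If $\beta>0$, then $w=\frac12\sqrt{J\epsilon/\beta}$, so $\epsilon$ is of order $\alpha^{-3/5}\beta^{-1/5}T^{-2/5}$. For large $T$, condition \eqref{eq:par} holds, and $n:=\lceil32\epsilon T/w\rceil$ is at most $\min\{T,64\epsilon T/w\}$.

Let $P_j$ be the law of the interaction on instance $j$. Suppose that $P_j(\M\le\epsilon)\ge3/4$ for all $j=0,\dots,J$. For $j\ge1$, let $\tau_j$ be the largest $t\in\{0,\dots,n\}$ with
\[
\sum_{i\le t}[x_i-\theta_j-s]_+\le16\alpha\epsilon T .
\]
This is a stopping time, because $x_{t+1}$ is determined by the player's random seed and the first $t$ observations. Lemma \ref{lem:force} gives $P_j(\tau_j=n)\ge3/4$.

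Since $\theta_j+s\le2w$ and $\theta_0-s\ge3w$, every $x$ satisfies $[x-\theta_j-s]_++[\theta_0-s-x]_+\ge w$. So on instance $0$, by Lemma \ref{lem:force}, the event $\M\le\epsilon$ implies
\[
\sum_{i\le n}[x_i-\theta_j-s]_+\ge nw-16\epsilon T>16\alpha\epsilon T .
\]
Hence $P_0(\tau_j=n)\le1/4$.

By Pinsker's inequality, the divergence between $P_0$ and $P_j$ on histories stopped at $\tau_j$ is at least $1/2$. The chain rule, Lemma \ref{lem:kl} and the definition of $\tau_j$ give
\[
\frac12\le\kappa\alpha\sigma^2\Big(s^2\,\E_0\,\#\{t\le n:\theta_j<x_t\le\theta_j+2s\}+16w\alpha\epsilon T\Big).
\]
Each $x_t$ lies in at most two of these $J$ intervals. Averaging over $j$ and using $\sigma=\epsilon/s=J\epsilon/w$, we obtain
\[
\frac12\le\kappa\,\frac{\alpha\epsilon^3T}{w}\Big(\frac1J+\alpha J^2\Big)\le5\kappa\,\frac{\alpha^{4/3}\epsilon^3T}{w}.
\]
This contradicts \eqref{eq:eps} when $c_0$ is small.

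So some instance has $P_j(\M>\epsilon)>1/4$. As $\M\ge0$, it also has $\E_j\M\ge\epsilon/4$. The error and the failure probability in Lemma \ref{lem:conc} are both $o(\epsilon)$ as $T\to\infty$, and $|\R-\M|\le2$ always. For large $T$ we conclude that $P_j(\R\ge\epsilon/2)\ge1/5$ and $\E_j\R\ge\epsilon/5$.
\end{proof}

\section{Analysis of the Extension}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
Let $m=\lceil\ell/\alpha\rceil$. We may assume $m\le T$. Define $\Lambda_i$ as in Section \ref{sec:sur}, with level $\alpha_i$ and this common batch size. Theorem \ref{thm:sur} applies to each $\Lambda_i$, since its proof needs only $\alpha_im\ge\ell$ and $\alpha_iT\ge1$. Thus $\Psi(x,z)=\sum_i\mu_i\E\Lambda_i(x,z_i)$ is convex on $X\times[0,1]^K$, and
\[
\Psi(x,z)\ge\rho[f(x,\xi)]-1/T,\qquad \min\Psi\le\min_x\rho[f(x,\xi)] .
\]
Run the algorithm of Lemma \ref{lem:base} on $X\times[0,1]^K$ for $\lceil T/m\rceil$ batches, with $\delta=1/T$ and observations $\frac12\sum_i\mu_i\Lambda_i(x,z_i)$. Then $T\PR^\rho\le1+2m\cdot\tO\big((d+K)^{3/2}\sqrt{T/m}\big)$, which is the claimed bound.
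\end{proof}

\end{document}
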